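# Θ(R)-Competitive Online Scheduling for Distributed Machine Learning with Slightly Stretched Completion Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shared machine learning (ML) cluster must decide online which training jobs to run and where to place their workers and parameter servers. Known competitive ratios for maximizing total utility grow with the range of job utilities. We show that a small allowance on completion times removes this dependence. We use the locality-aware model of Yu et al. with $R$ resource types, reading its worker-to-server ratio as an upper limit. There are three results.

i) For every fixed $\epsilon>0$, a randomized algorithm is $O(R)$-competitive if finishing a job within $(1+\epsilon)\ell+2$ slots earns the utility of finishing it in $\ell$ slots. Machines may be heterogeneous, jobs arbitrarily large, and the gain from co-location arbitrary. The algorithm uses no extra speed, never moves a worker, and finishes every job it starts. The benchmark may resize and migrate jobs in every slot.

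ii) Every randomized algorithm has ratio $\Omega(R)$ for any fixed stretch and speed, even on one machine.

iii) The algorithm extends to a general class of jobs described by a fragility parameter $\kappa$. With speed $1+\epsilon$ in place of stretch, and with aborts and migration allowed, the ratio for this class is $O(\frac{R\kappa}{\epsilon}\log\frac{2\kappa}{\epsilon})$. For $R\ge4$ and $\epsilon\le1/4$ this is optimal up to the logarithm.

## 1 Introduction

The speed of a distributed training job depends on how many workers it has and on where they run. A job confined to one machine communicates quickly, while a job spread over several is limited by its slowest link. Jobs also compete for several resources at once and arrive without warning. Yu, Liu, Wu, Ji and Bentley [1] combined these features into one online utility maximization problem.

Their algorithm has a competitive ratio proportional to $\log(U/L)$, where $U$ and $L$ bound the utility per unit of resource and must be known in advance. The analysis treats a job's demand as small compared with a machine, and feasibility holds only with some probability. These limitations matter because co-location tends to give one job much of a machine, and because a cluster serves both brief experiments and long production runs.

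Some relaxation is needed to do better. Without one, no ratio independent of the jobs is possible, even on a single machine [4]. For sequential jobs, a little extra speed or deadline slack is enough [6–9]. Those results do not cover jobs that hold vectors of resources on many machines at once, and those algorithms abandon jobs that they have started.

We determine the optimal ratio, up to a factor depending only on $\epsilon$, when completion times may be stretched by $1+\epsilon$ (plus two slots). It depends on the number $R$ of resource types and on nothing else in the instance. Our technical results are as follows.

- We describe locality by one parameter, the *fragility* $\kappa$, which measures how much a job slows down when it loses some machines. Parameter server (PS) jobs have $\kappa=2$ when the worker-to-server ratio is an upper limit, on any slowest-link topology. If that ratio must equal $\gamma$ exactly, they have $\kappa=\gamma+1$.

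- We give a randomized algorithm with ratio $R\cdot\mathrm{poly}(\kappa/\epsilon)$ under this stretch (Theorem 5). Each job is accepted or rejected after a short delay. An accepted job keeps one placement, parts of which may be suspended briefly, and it always finishes. For PS jobs whose utilities decay at most polynomially, the ratio is $O(R)$ with no stretch and no extra speed (Corollary 6).

- With speed $1+\epsilon$, aborts and migration, we obtain ratio $O(\frac{R\kappa}{\epsilon}\log\frac{2\kappa}{\epsilon})$ without stretch (Theorem 7).

- We prove a lower bound of $\Omega(R)$ for PS jobs under any fixed speed and stretch. For general $\kappa$-fragile jobs at speed $1+\epsilon$ without stretch, we prove $\Omega(R\kappa/\epsilon)$ when $R\ge 4$ and $\epsilon\le 1/4$ (Theorem 9).

Unlike the algorithm of [1], ours does not commit at arrival. Remark 1 shows that this is unavoidable. Our constants are large, and we report no experiments.

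Section 2 reviews earlier work and Section 3 defines the problem. Section 4 develops the algorithms and their guarantees. Section 5 gives the lower bounds and Section 6 concludes. The longer proofs are in the appendices.

## 2 Related Work

Bao et al. [2] introduced primal-dual pricing for elastic PS jobs, with workers and servers on separate machines. Yu et al. [1] added co-location. Both ratios are logarithmic in a range of utilities. Zhou et al. [3] study the different objective of weighted completion time. To our knowledge, no ratio independent of the utility range was known for the model of [1] under any augmentation.

Speed augmentation is due to Kalyanasundaram and Pruhs [5]. For general utilities, speed $1+\epsilon$ gives a constant ratio on one machine [6]. It gives ratio $O(1/\epsilon^2)$ on unrelated machines against a non-migratory optimum [7]. Lucier et al. [8] assume deadline slack instead, and Eberle [9] obtains the optimal deterministic bound $O(1/\epsilon)$ under slack, again against a non-migratory optimum. Agrawal et al. [10] treat parallel jobs on identical processors with speed $2+\epsilon$.

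Azar et al. [11] guarantee the completion of admitted sequential jobs on identical servers when the slack is large. Chen et al. [12] show that with weights and small slack, no deterministic algorithm can do so with a bounded ratio. Karakostas and Kolliopoulos [13] show that without augmentation, migration can raise the offline optimum for $n$ jobs on unrelated machines by a factor $\Omega(\sqrt n)$. Theorem 5 shows that stretch $1+\epsilon$ reduces this factor to a constant, even online. Fotakis et al. [14] study offline makespan when speeds are set functions of the machines.

We borrow several ideas.

- The price update is that of Buchbinder and Naor [15].
- Letting a newcomer displace earlier reservations follows the greedy allocation of Dobzinski, Nisan and Schapira [16] and online packing with free disposal [17].
- Sampling, with priority for large items, follows Bansal et al. [18].
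- Testing a job in a simulation before committing to it is due to Azar et al. [11].
- Our lower bound encodes conflicts by nearly full demands, in the spirit of Chekuri and Khanna [19].

Chan et al. [17] prove a linear lower bound for online vector packing in which discarded items never return. Ours must also withstand pausing and extra speed. The main new ingredients here are a comparison of fixed placements with elastic schedules through price quantiles, and a per-machine rule that guarantees completion across all time scales and job sizes.

## 3 System Model and Problem Formulation

**1) Machines and jobs.** Time is divided into slots. There are $H$ machines, and machine $h$ has capacity $C_h^r>0$ of each of $R$ resource types. There are finitely many jobs. Job $i$ and all its data become known at the start of slot $a_i$. It has a non-increasing utility function $u_i\ge0$, and it earns $u_i(\ell)$ if it finishes in slot $a_i+\ell-1$. An unfinished job earns nothing.

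A *bundle* is what a job puts on one machine $h$ in one slot. It has demands $d^r\le C_h^r$, and its *size* is $\max_r d^r/C_h^r$. It is *large* if its size exceeds $1/2$, and *small* otherwise. A *placement* $z$ has at most one bundle on each machine. We write $x_h(z)$ for the size of its bundle on $h$, or $0$ if there is none.

Each job has a finite family of placements, closed under deleting bundles. The *rate* $f_i(z)\in[0,1]$ is the fraction of the job done in one slot under $z$. The empty placement has rate $0$. A schedule gives each job a placement in each slot $t\ge a_i$ and respects all capacities. A job finishes once its rates sum to at least $1$.

**Fact 1.** Bundles of total size at most $1$ fit together on a machine. Bundles that fit together have total size at most $R$.

**2) Fragility.** For a set $X$ of machines, let $z\setminus X$ be $z$ with its bundles on $X$ deleted.

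**Definition 1.** Let $\kappa\ge1$. Job $i$ is *$\kappa$-fragile* if each of its placements $z$ has weights $\omega_h(z)\ge0$, supported on the machines it uses, such that $\sum_h\omega_h(z)\le\kappa$ and

$$f_i(z\setminus X)\ \ge\ \Big(1-\sum_{h\in X}\omega_h(z)\Big)f_i(z)\qquad\text{for every }X. \tag{1}$$

Any job that spans at most $\kappa$ machines is $\kappa$-fragile, with unit weights. This includes sequential jobs on unrelated machines. Jobs that use whole machines, with a rate that is a maximum of nonnegative additive functions (XOS), are $1$-fragile.

**3) Parameter server jobs.** In [1], a bundle has $w_h$ workers and $s_h$ servers, with demands $\alpha_i^rw_h+\beta_i^rs_h$. The totals $\bar w$ and $\bar s$ are at most the batch size $F_i$. Each server supports $\gamma_i$ workers, where $\gamma_i$ is a positive integer. With a workload of $V_i$ samples, the rate is

$$f_i(z)=\min\{1,\ \min(\bar w,\gamma_i\bar s)\,\rho/V_i\}. \tag{2}$$

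The per-worker throughput $\rho$ has one value when $z$ uses a single machine, and another, no larger, otherwise. For $\bar w=\gamma_i\bar s$ this is the rate in [1]. We call these *PS jobs*.

**Fact 2.** PS jobs are $2$-fragile.

*Proof.* If $f_i(z)=0$, use zero weights. Otherwise take $\omega_h=w_h/\bar w+s_h/\bar s$. Deleting $X$ leaves at least a $1-\sum_{h\in X}\omega_h$ fraction of both the workers and the servers, and $\rho$ does not decrease. Truncation at $1$ preserves (1). ∎

The proof works whenever $\rho$ cannot decrease as machines are removed. It therefore covers the slowest link of any network.

To require exactly $\gamma_i$ active workers per server, replace $\min(\bar w,\gamma_i\bar s)$ by $\gamma_ig$, where $g=\min(\lfloor\bar w/\gamma_i\rfloor,\bar s)$. Form $g$ disjoint groups, each with $\gamma_i$ workers and one server. Let $\omega_h$ be the fraction of groups that meet $h$. This gives $\kappa=\gamma_i+1$.

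**4) Objective.** Let $\mathrm{OPT}$ be the largest total utility of an offline schedule. An algorithm has *speed* $\xi$ if its rates are multiplied by $\xi$. It has *stretch* $\sigma$ if it is credited $u_i(\ell)$ for the least $\ell$ such that it finishes job $i$ within $\sigma\ell+2$ slots. The optimum receives neither advantage.

An algorithm is *$c$-competitive* if its expected credit is at least $\mathrm{OPT}/c$ on every instance fixed in advance. It knows $\epsilon$, $\kappa$ and the machines, but nothing about future jobs.

## 4 Online Scheduling Algorithm Design

The algorithm has three parts. Section 4.1 maintains prices for virtual reservations. Section 4.2 uses them to put each job through a short trial. Section 4.3 gives real resources to some of the jobs that pass.

### 4.1 Prices That Start at Zero

A *site* is a pair $e=(h,t)$ of a machine and a slot. A *plan* for job $i$ has a value $v\ge0$ and finitely many *reservations*, at distinct sites with $t\ge a_i$. A reservation at $e$ has a size $x_e\in[0,1]$ and a weight $\nu_e\ge0$, with $\sum_e\nu_e\le1$. At prices $p$, the plan costs $\sum_ex_ep_e$.

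Fix a parameter $K\ge1$, and put $B=\lceil\log_2(16K)\rceil$.

> **Algorithm 1: Booking.**
>
> **Initialization:** Set $p_e=0$ for every site.
>
> **Main loop** (for each arriving job $i$):
> 1. Form a menu of plans, and find a plan maximizing value minus cost. Let $\lambda_i$ be this maximum, or $0$ if the maximum is negative or the menu is empty.
> 2. If $\lambda_i=0$, reject the job.
> 3. Otherwise *book* the plan. For each of its reservations, set $p_e\leftarrow(1+x_e)p_e+\nu_ev$.

Only finitely many prices are positive. In our menus, all but finitely many plans are therefore dominated by one of cost zero, so the maximum exists.

Sites may be overbooked. A reservation is *dead* once the reservations booked after it at the same site have total size at least $B$. Otherwise it is *live*. Its status is final once the arrivals of its slot have been processed.

Let $A$ be the total value of the booked plans, and let $P$ be the sum of the final prices. Fix an optimal schedule, and let $x^*_{ie}$ be the size of its bundle for job $i$ at site $e$.

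**Lemma 1 (Booking).**

(a) The live reservations at a site have total size less than $B+1$.

(b) The sum of $\nu_ev$ over all dead reservations is at most $A/(8K)$.

(c) Let $\Gamma\ge1$, and let $\hat p\ge0$ satisfy $\sum_e\hat p_e\le\Gamma P$. Suppose that every job finished by the optimum has a plan in its menu whose value is its utility in the optimum and whose cost is at most $\sum_ex^*_{ie}\hat p_e$. Then $\mathrm{OPT}\le2\Gamma RA$.

### 4.2 Choosing a Placement and a Trial Window

In Sections 4.2 and 4.3, let $0<\epsilon\le1$, $\delta=\epsilon/14$ and $K=\kappa/\delta$. The menu has at most one plan for each *target* completion time $\ell\ge1$.

> **Algorithm 2: The plan of job $i$ for target $\ell$.**
> 1. Let $J$ be the first $n_0=\lceil2\delta\ell\rceil$ slots starting at $a_i$. For each machine $h$, let $\theta_h$ be the $(\lfloor n_0/(8K)\rfloor+1)$-th largest current price on $h$ during $J$. Call a site on $h$ *expensive* if its price exceeds $\theta_h$.
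> 2. Put $\theta(z)=\sum_h x_h(z)\theta_h$. Among placements with $f_i(z)\ge(1-\delta)/\ell$, choose $z$ minimizing $\theta(z)/f_i(z)$. If there is none, offer no plan.
> 3. Write $\omega_h=\omega_h(z)$, and set
> $$m=\Big\lceil\frac1{(1-4\delta)f_i(z)}\Big\rceil,\qquad n=\lceil\delta m\rceil .$$
> 4. A machine is *crowded* in an interval of $n$ slots if more than $n/4$ of its sites there are expensive. Choose an interval $W\subseteq J$ of $n$ slots whose crowded machines have total $\omega$-weight at most $\delta$.
> 5. Reserve every inexpensive site $(h,t)$ with $t\in W$ and $h$ used by $z$. Give it size $x_h(z)$ and weight $\omega_h/(\kappa n)$. The plan has value $u_i(\ell)$.

The job does not run during its *trial window* $W$. When $W$ ends, a machine of $z$ is *retained* if at least $n/2$ of the job's reservations on it are live. The job *passes* if the machines that are not retained have total $\omega$-weight at most $2\delta$. Otherwise it is rejected. Everything so far is deterministic.

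**Lemma 2 (Trials).** The interval $W$ exists, $m\le\lceil(1+10\delta)\ell\rceil$, and $n\le\min(m,n_0)$. Moreover, $\mathrm{OPT}\le48KRA/\delta^2$, and the plans of the passing jobs have total value at least $A/2$.

### 4.3 From Trials to Guaranteed Completion

We first align the jobs on a random grid. Choose $k_0$ uniformly from $\{0,\dots,B-1\}$, and draw independent fair bits $b_0,b_1,\dots$ as needed. For each $k\ge0$ with $k\equiv k_0\pmod B$, the *cells* of length $2^k$ are the intervals of that length starting at slots congruent to $\sum_{j<k}b_j2^j$ modulo $2^k$. Any two cells are nested or disjoint.

Consider a passing job, and let $2^k$ be the least power of two that is at least its $m$. The job is a *candidate* if a cell of length $2^k$ starts in one of the $n$ slots following $W$. There is at most one such cell, since $n\le2^k$, and we call it the job's cell. Passing jobs that are not candidates are rejected.

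The bundles of a candidate on its retained machines are *candidate bundles*. For a fixed machine, let $y(I)$ be the total size of the candidate bundles whose cell is $I$.

**Lemma 3 (Load).** Each passing job is a candidate with probability at least $\delta/(2B)$. For every grid, every machine and every cell $Q$,

$$\sum_{I\subseteq Q}y(I)\,|I|\ \le\ G\,|Q|,\qquad\text{where } G=12(B+1)/\delta. \tag{3}$$

In particular, $y(Q)\le G$.

Inequality (3) bounds only the average load. Arbitrarily many nested cells may still meet in one slot. The following notions handle this. Put $D=\lceil12KG\rceil$ and $q=1/(8KD)$. On each machine:

- A cell $I\supseteq I'$ is *near* $I'$ if $\sum_{I'\subseteq I''\subsetneq I}y(I'')\le D$. Every cell is near itself.
- A cell $I\ni t$ is *active* at slot $t$ if $\sum_{I'':\,t\in I''\subsetneq I}y(I'')\le D$.
- For each cell length, the large candidate bundles are ordered by the start of their cells, with ties broken by job index. This order is cut into consecutive *batches* of $D$ bundles.

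> **Algorithm 3: Admission and execution.**
>
> **When a cell $I'$ starts:**
> 1. *Invite* each of its candidate jobs independently with probability $q$. The candidate bundles of an invited job are also called invited.
> 2. On each machine, *grant* an invited large bundle of $I'$ if no earlier bundle of its batch is invited and no other large bundle of $I'$ is invited.
> 3. On each machine, grant an invited small bundle of $I'$ if no invited large bundle has a cell near $I'$, and the invited small bundles with cells near $I'$ have total size at most $1$.
> 4. *Admit* an invited job if its candidate bundles that were not granted have total $\omega$-weight at most $\delta$. Reject all other candidates of $I'$.
>
> **In each slot $t$, on each machine:**
>
> 5. Consider the granted bundles whose cells are active at $t$. If any is large, *serve* only the large one with the shortest cell. Otherwise serve them all.
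> 6. Run the served bundles that belong to admitted, unfinished jobs.

These steps are online. The candidates of a cell are known when it starts, and each step refers only to cells that have started. Cells that start together are processed from longest to shortest.

**Lemma 4 (One machine).** Fix the grid.

(a) The bundles served in a slot fit on the machine.

(b) For every outcome of the invitations, a granted bundle with cell $I$ is served in all but at most $|I|/(2K)$ slots of $I$.

(c) Given that its job is invited, a candidate bundle is granted with probability at least $1-1/(2K)$.

### 4.4 Performance Analysis

Lemmas 1–3 are proved in Appendix A, and Lemma 4 in Appendix B. Together they give the main result.

**Theorem 5 (Stretch $1+\epsilon$).** Let $0<\epsilon\le1$, and let all jobs be $\kappa$-fragile. With unit speed and stretch $1+\epsilon$, Algorithms 1–3 have competitive ratio

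$$O\big(R\,\kappa^3\epsilon^{-7}\log^2(2\kappa/\epsilon)\big).$$

The following hold for every outcome of the random choices.

1. All capacities are respected, and only admitted jobs run.
2. A job is either rejected on arrival, or given a target $\ell_i$ and then admitted or rejected within $\epsilon\ell_i+1$ slots.
3. An admitted job finishes within $(1+\epsilon)\ell_i+2$ slots of its arrival, using only the bundles of one placement.

*Proof.* Item 1 follows from Lemma 4(a) and Step 6.

Consider an admitted job with cell $I$, so that $|I|<2m$. Its unretained machines have weight at most $2\delta$, and its ungranted bundles have weight at most $\delta$. By Lemma 4(b), each granted bundle is unserved in at most $m/K$ of the first $m$ slots of $I$. By (1), the job can do work at least

$$f_i(z)\big(m(1-3\delta)-\kappa m/K\big)=f_i(z)\,m(1-4\delta)\ \ge\ 1$$

in those slots, so it finishes in them.

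The cell starts at most $n_0+n-1<4\delta\ell_i+1$ slots after the arrival, which gives item 2. Since $m<(1+10\delta)\ell_i+1$, the job finishes within $(1+14\delta)\ell_i+2$ slots. This gives item 3, and the job is credited at least the value of its plan.

By Lemma 4(c), the expected ungranted weight of an invited job is at most $\kappa/(2K)=\delta/2$. By Markov's inequality, it is admitted with probability at least $1/2$. Lemmas 2 and 3 then bound the expected credit from below by

$$\frac A2\cdot\frac{\delta}{2B}\cdot\frac q2=\frac{\delta A}{64BKD}.$$

Since $\mathrm{OPT}\le48KRA/\delta^2$ and $D=O(KB/\delta)$, the ratio is $O(RK^3B^2/\delta^4)$. ∎

**Corollary 6 (No augmentation).** Suppose that all jobs are PS jobs and $u_i(2\ell)\ge u_i(\ell)/\Delta$ for all $i$ and $\ell$. Then there is a randomized $O(\Delta^2R)$-competitive algorithm with unit speed and no stretch. It satisfies items 1–3 of Theorem 5 with $\epsilon=1$.

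*Proof.* An admitted job finishes within $2\ell_i+2\le4\ell_i$ slots, so it earns at least $u_i(\ell_i)/\Delta^2$. ∎

If jobs may be aborted and moved, Algorithm 1 gives a sharper bound under extra speed. The proof is in Appendix C.

**Theorem 7 (Speed $1+\epsilon$).** Let $0<\epsilon\le1$, and let all jobs be $\kappa$-fragile. Allow aborts and migration, with speed $1+\epsilon$ and no stretch.

(a) There is a randomized algorithm with ratio $O(\frac{R\kappa}{\epsilon}\log\frac{2\kappa}{\epsilon})$.

(b) If all bundles are small, or all are large, there is a deterministic algorithm with ratio $O(R\kappa/\epsilon)$.

Part (b) gives ratio $O(1/\epsilon)$ for XOS rates. In particular, this holds for general utilities on unrelated machines against a migratory optimum.

**Theorem 8 (Running time).** Consider PS jobs with $a_i\le T$, $F_i\le F$, and $u_i(\ell)=0$ for $\ell>T$. For fixed $\epsilon$, the algorithms of Theorems 5 and 7 take a number of arithmetic operations polynomial in $H$, $R$, $T$, $F$ and the number of jobs.

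*Proof.* By (2), the rate depends only on $\bar w$, $\bar s$ and whether more than one machine is used. Given a price for each machine, a dynamic program over the machines finds the cheapest placement for each such triple in $O(HF^2R+HF^4)$ operations. Algorithm 2 needs one such table for each $\ell\le T$.

For Theorem 7, compute one table per slot. Then run a second dynamic program over the slots. Its state records the accumulated active worker-slots at each of the two values of $\rho$, giving $O(T^2F^2)$ states per slot.

The remaining steps involve only $O(T)$ slots and $O(\log T)$ cell lengths. ∎

## 5 Lower Bounds

The following bounds hold for randomized algorithms that may pause, move and abort jobs, and that have unlimited computing power. They are proved in Appendix D.

**Theorem 9.**

(a) For $R\ge2$, every speed $\xi\ge1$ and every fixed stretch $\sigma\ge1$, the competitive ratio is at least $\lfloor R/2\rfloor/(10\xi)$. This holds on one machine, for PS jobs with one worker and one server.

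(b) For $R\ge4$, $\kappa\ge1$ and $0<\epsilon\le1/4$, every algorithm for $\kappa$-fragile jobs with speed $1+\epsilon$ and no stretch has ratio at least $\lfloor R/4\rfloor\kappa/(80\epsilon)$.

Thus, for fixed $\epsilon$, the optimal ratio for PS jobs is $\Theta(R)$ under either form of augmentation. Part (b) uses jobs outside the PS class. It shows that Theorem 7(a) is tight up to its logarithm for general fragile jobs.

**Remark 1 (Admission must be delayed).** The following standard argument (cf. [8]) rules out guaranteeing completion at arrival under any fixed stretch $\sigma$.

On one machine, job $j=1,\dots,M$ arrives in slot $j$. It needs the whole machine for $M$ slots, and it is worth $2^j$ if it finishes in that time and nothing otherwise. At most $\sigma+3$ jobs can earn credit, so the probabilities $\pi_j$ of promising their value sum to at most $\sigma+3$.

The sequence may stop after any job. A ratio $c$ therefore requires $\sum_{i\le j}\pi_i2^{i-j}\ge1/c$ for every $j$. Summing over $j$ gives $c\ge M/(2\sigma+6)$, which is unbounded.

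## 6 Conclusion

With completion times stretched by any fixed factor $1+\epsilon$ plus two slots, locality-aware scheduling of PS jobs has optimal randomized competitive ratio $\Theta(R)$. The utility range, the horizon, the cluster size and the gain from co-location do not affect it. The bound is attained without migration and without aborting any job.

The dependence on $\epsilon$ in Theorem 5 is unlikely to be optimal. It also remains to decide whether the logarithm in Theorem 7(a) is necessary.

## Appendix A: Proofs of Lemmas 1–3

**Proof of Lemma 1.** (a) The earliest live reservation has size at most $1$, and all later ones have total size less than $B$.

(b) A booking raises the sum of the prices by at most its cost plus its value, while $\lambda_i$ is its value minus its cost. Hence

$$\sum_i\lambda_i+P\le2A. \tag{4}$$

At one site, index the reservations by $j$ in booking order. Since $1+x\ge2^x$ on $[0,1]$, the final price is

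$$\sum_j\nu_jv_j\prod_{j'>j}(1+x_{j'})\ \ge\ 2^B\sum_{j\text{ dead}}\nu_jv_j.$$

Summing over sites, the dead reservations contribute at most $2^{-B}P\le A/(8K)$.

(c) The utility of job $i$ in the optimum is at most $\lambda_i+\sum_ex^*_{ie}\hat p_e$. By Fact 1, $\sum_ix^*_{ie}\le R$. Therefore $\mathrm{OPT}\le\sum_i\lambda_i+\Gamma RP\le2\Gamma RA$, by (4). ∎

**Proof of Lemma 2.** *The plan is well defined.* Since $\delta\le1/14$,

$$\frac1{(1-4\delta)(1-\delta)}\le\frac1{1-5\delta}\le1+10\delta\le2.$$

Thus $m\le\lceil(1+10\delta)\ell\rceil\le2\ell$, and $n\le\min(m,n_0)$.

Take $\lfloor n_0/n\rfloor\ge n_0/(2n)$ disjoint intervals of $n$ slots in $J$. Each machine has at most $n_0/(8K)$ expensive sites in $J$. It is therefore crowded in at most $n_0/(2Kn)$ of the intervals, which is at most a $1/K$ fraction of them. The average crowded weight is at most $\kappa/K=\delta$, so $W$ exists.

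*The cost of a plan.* Suppose that the optimum finishes job $i$ in $\ell$ slots. Let $J^*\supseteq J$ be those slots, and let $z_t^*$ be its placements.

Slots of rate less than $(1-\delta)/\ell$ contribute at most $1-\delta$ work. The others contribute at least $\delta$, and their placements are eligible in Step 2. So the plan for target $\ell$ exists, and

$$\frac{\theta(z)}{f_i(z)}\le\frac1\delta\sum_{t\in J^*}\theta(z_t^*).$$

Also $mf_i(z)\le(1-4\delta)^{-1}+1\le3$. The cost of the plan is therefore at most

$$n\,\theta(z)\le m\,\theta(z)\le\frac3\delta\sum_{t\in J^*}\sum_hx_h(z_t^*)\,\theta_h. \tag{5}$$

*A bound on the thresholds.* Let $\phi=\delta/(4K)$. Define $\bar p_{(h,t)}$ as the largest $\tau\ge0$ such that, in some interval containing $t$, at least a $\phi$ fraction of the final prices on $h$ are at least $\tau$.

More than $n_0/(8K)\ge\phi\ell$ slots of $J^*$ have price at least $\theta_h$ on $h$, and prices never fall. Hence $\theta_h\le\bar p_{(h,t)}$ for every $t\in J^*$.

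We bound $\bar p$ by the usual covering argument for maximal functions. Fix $h$ and $\tau>0$. Let $E$ be the finite set of slots whose final price on $h$ is at least $\tau$. The slots with $\bar p_{(h,t)}\ge\tau$ are covered by finitely many intervals in which $E$ has density at least $\phi$. A minimal subcover contains each slot at most twice, so there are at most $2|E|/\phi$ such slots. Integrating over $\tau$ and summing over $h$ gives

$$\sum_e\bar p_e\le 2P/\phi=8KP/\delta.$$

By (5), Lemma 1(c) applies with $\hat p=3\bar p/\delta$ and $\Gamma=24K/\delta^2$. This proves the bound on $\mathrm{OPT}$.

*Passing jobs.* A machine that is neither crowded nor retained has at least $3n/4$ of the job's reservations, and fewer than $n/2$ of them are live. Its dead reservations thus have weight at least $\omega_h/(4\kappa)$.

If the job fails, such machines have total $\omega$-weight greater than $\delta$. Its dead reservations then have weight greater than $\delta/(4\kappa)=1/(4K)$. By Lemma 1(b), failing jobs have total value at most $4K\cdot A/(8K)=A/2$. ∎

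**Proof of Lemma 3.** Cells of length $2^k$ exist with probability $1/B$, and their offset is uniform. The job is therefore a candidate with probability $n/(2^kB)$. This is at least $\delta/(2B)$, since $n\ge\delta m>\delta2^k/2$.

Consider a candidate whose cell $I$ lies in $Q$. Its trial window ends before $I$ starts, and it begins fewer than $2n\le2|Q|$ slots before $I$ starts. So the window lies within $Q$ and the $2|Q|$ slots preceding $Q$.

On each retained machine, the job has at least $n/2\ge\delta|I|/4$ live reservations in its window. Each has the size of the job's bundle on that machine. Lemma 1(a) now gives

$$\frac\delta4\sum_{I\subseteq Q}y(I)|I|\le3|Q|(B+1),$$

which is (3). ∎

## Appendix B: Proof of Lemma 4

We use one observation throughout. If $t\in I'\subseteq I$ and $I$ is active at $t$, then $I$ is near $I'$. Indeed, every term of the sum defining nearness occurs in the sum defining activity.

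(a) Each cell has at most one granted large bundle, so Step 5 is well defined. A single large bundle fits.

Suppose instead that small bundles are served, and let $I'$ be the shortest of their cells. All their cells are near $I'$. Since a small bundle of $I'$ was granted, Step 3 bounds their total size by $1$. They fit by Fact 1.

(b) Suppose that a granted bundle with cell $I$ is not served at $t\in I$. Either $I$ is inactive at $t$, or another bundle is served, which is large and has a cell $I''$ active at $t$.

In the second case, $I''\subsetneq I$. If our bundle is large, this follows from Step 5. If it is small, then $I''\supseteq I$ would make $I''$ near $I$, contradicting Step 3.

It remains to count two kinds of slots. First, (3) gives

$$\sum_{t\in I}\ \sum_{I'':\,t\in I''\subsetneq I}y(I'')\le G|I|.$$

So $I$ is inactive in at most $G|I|/D$ slots.

Second, for each cell length $\Lambda<|I|$, let $N_\Lambda$ count the large candidate bundles with cells of length $\Lambda$ inside $I$. They are consecutive in their order, so they meet at most $N_\Lambda/D+2$ batches. Each batch has at most one granted bundle.

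By (3), $\sum_\Lambda N_\Lambda\Lambda\le2G|I|$. Successive cell lengths differ by a factor $2^B\ge16K$, so $\sum_\Lambda\Lambda\le|I|/(8K)$. The cells of granted large bundles strictly inside $I$ therefore cover at most

$$\sum_\Lambda\Big(\frac{N_\Lambda}D+2\Big)\Lambda\le\frac{2G|I|}D+\frac{|I|}{4K}$$

slots. The two counts add to at most $3G|I|/D+|I|/(4K)\le|I|/(2K)$.

(c) Given the grid, the loads, the batches and the nearness relation are fixed. A job has at most one candidate bundle on the machine. Every other candidate bundle there is therefore invited with probability $q$, independently of our job.

A large bundle shares its batch with fewer than $D$ others, and its cell with at most $2G$ other large bundles. It is refused with probability at most $q(D+2G)$.

Now take a small bundle with cell $I'$. The cells near $I'$ have total load at most $D+G$. To see this, take the longest of them that has positive load. It contributes at most $G$, and the shorter ones contribute at most $D$.

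Let $y_L$ and $y_S$ be the total sizes of the other large and small candidate bundles in these cells. Some such large bundle is invited with probability at most $2qy_L$. By Markov's inequality, the other invited small bundles exceed total size $1/2$ with probability at most $2qy_S$. If neither event occurs, our bundle is granted.

In both cases the probability of refusal is at most $2q(D+G)\le4qD=1/(2K)$. ∎

## Appendix C: Proof of Theorem 7

Put $K=\kappa(1+\epsilon)/\epsilon$. For every $\ell$, the menu contains each sequence of placements $z_t$, for $a_i\le t<a_i+\ell$, with total work $\Phi=\sum_tf_i(z_t)\ge1$. Its value is $u_i(\ell)$. Each bundle becomes a reservation of the same size, with weight

$$\nu_{(h,t)}=\frac{\omega_h(z_t)f_i(z_t)}{\kappa\Phi}.$$

By (1), losing reservations of total weight at most $1/K$ leaves work at least $\Phi(1-\kappa/K)\ge1/(1+\epsilon)$. At speed $1+\epsilon$, such a job still finishes within $\ell$ slots.

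The optimum's schedule for each job is in the menu. Lemma 1(c), applied to the final prices, gives $\mathrm{OPT}\le2RA$.

(a) Select each booked job independently with probability $q=1/(8K(B+1))$. At each site, consider the live reservations of selected jobs.

- If exactly one is large, serve it alone.
- If none is large and their total size is at most $1$, serve them all.
- Otherwise serve nothing.

A live reservation of a selected job is unserved only if another selected live reservation is large, or the other selected live small ones exceed total size $1/2$. By Lemma 1(a) and Markov's inequality, this has probability at most $2q(B+1)=1/(4K)$.

With Lemma 1(b), the expected sum of $\nu_ev$ over unserved reservations of selected jobs is at most

$$q\Big(\frac A{8K}+\frac A{4K}\Big)=\frac{3qA}{8K}.$$

Selected jobs that lose weight more than $1/K$ thus have expected total value at most $3qA/8$. The expected utility is at least $qA/2$, so the ratio is at most $4R/q=32RK(B+1)$.

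(b) Change the price update to $p_e\leftarrow p_e+4K\nu_ev$. Call a reservation dead once later ones at its site have total size at least $1/2$, and serve all live reservations. If all bundles are small, the live ones have total size less than $1$. If all are large, only the last is live. The schedule is feasible in both cases.

Index the reservations at a site by $j$ in booking order. Then

$$\sum_{j\text{ dead}}\nu_jv_j\le2\sum_{j'}x_{j'}\sum_{j<j'}\nu_jv_j.$$

The inner sum is $1/(4K)$ times the price seen by reservation $j'$. The costs of all booked plans add to at most $A$. Summed over sites, the right side is therefore at most $A/(2K)$.

Hence jobs of total value at least $A/2$ finish. Finally, $P\le4KA$ and $\mathrm{OPT}\le\sum_i\lambda_i+RP\le(1+4KR)A$. The ratio is at most $2+8KR$. ∎

## Appendix D: Proof of Theorem 9

We give one random instance and then realize it in two ways.

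**The jobs.** Fix integers $k,\bar\sigma\ge1$ and a number $\phi\in(0,1]$. Put

$$N=\lceil2/\phi\rceil,\qquad\ell_j=(k\bar\sigma N)^j,\qquad T=\bar\sigma\ell_k.$$

For each *level* $j=1,\dots,k$, divide the slots $1,\dots,T$ into windows of length $\ell_j$. Divide each window into $N$ equal *phases*. A window of a lower level lies within one phase of level $j$.

Each window has an independent, uniformly random *secret* word in $\{1,\dots,k\}^N$. At its start it releases one job for each possible word. A level-$j$ job has rate $1/\ell_j$ when *run in full*. It has utility $\ell_j$ if it finishes within $\ell_j$ slots, and $0$ otherwise.

Number all level-$j$ jobs $1,\dots,Y_j$, first by window and then lexicographically. In phase $n$ of a window, the *favored* jobs are those of that window whose words agree with the secret in the first $n$ letters. Their numbers form an interval.

**The demands.** Each level owns two resources of capacity $1$. Let $\psi=1/(3k)$. The demands on the two resources of level $j$ are as follows.

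- Level-$j$ job number $y$ demands $1-\psi^y$ and $1-\psi^{Y_j+1-y}$.
- A lower-level job released while the favored interval of level $j$ is $[y_1,y_2]$ demands $\psi^{y_2}/k$ and $\psi^{Y_j+1-y_1}/k$.
- Higher-level jobs demand nothing.

Two jobs of one level cannot both run in full. A level-$j$ job with $y\in[y_1,y_2]$ leaves room for $k$ lower-level jobs with the demands above. If $y>y_2$, it leaves less than $\psi^{y_2}/k$ of the first resource. If $y<y_1$, it leaves too little of the second.

Thus a level-$j$ job can run in full beside a lower-level job only if it was favored when that job was released. The optimum can run every window's secret job throughout its window, so $\mathrm{OPT}\ge kT$.

**Claim.** Suppose that an algorithm earns credit for a level-$j$ job only if it runs the job in full for at least $\phi\ell_j$ slots, all within $\bar\sigma\ell_j$ slots of its release. Then its competitive ratio is at least $k\phi/10$.

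*Proof.* By Yao's principle, we may take the algorithm to be deterministic. We may also assume that it never runs a job after that job has become worthless.

For $j\ge2$, call a slot *early* for level $j$ if it is among the first $\bar\sigma\ell_{j-1}$ slots of a level-$j$ phase, or among the first $\bar\sigma\ell_{j-1}$ slots after $T$. Phases have length $k\bar\sigma\ell_{j-1}$, so there are at most $2T/k$ early slots for each level.

In a slot that is not early for level $j$, every running lower-level job was released in the current level-$j$ phase. So each pair of a job and a slot in which it runs in full has one of four types.

1. The job has the lowest level among those run in full. Nothing runs after slot $2T$, so there are at most $2T$ such pairs.
2. The slot is early for the job's level. There are at most $2T$ such pairs over all levels.
3. The job is favored in the current phase and also in the next phase of its window. The next secret letter is independent of everything released so far. The expected number of such pairs is therefore at most $T/k$ per level, and at most $T$ in total.
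4. The current phase is the last one in which the job is favored. A level-$j$ job has at most $\ell_j/N\le\phi\ell_j/2$ such pairs.

A credited level-$j$ job thus has at least $\phi\ell_j/2$ pairs of types 1–3. The expected credit is at most $(2/\phi)\cdot5T$, while $\mathrm{OPT}\ge kT$. ∎

**Part (a).** Put all resources on one machine, with $k=\lfloor R/2\rfloor$. Give each job one worker and one server, which split its demand equally, and set $F_i=\gamma_i=1$. The job makes progress only when both run. The Claim applies with $\phi=1/\xi$ and $\bar\sigma=\lceil\sigma\rceil+2$.

**Part (b).** Let $g=\lfloor R/4\rfloor$, $d=\lfloor\kappa/(4\epsilon)\rfloor\ge1$ and $k=g(d+1)$. Divide the levels into $d+1$ groups of $g$. Create one machine for each pair of groups. It carries its own copy of the $4g\le R$ resources owned by the levels in those two groups.

A job has one possible bundle on each of the $d$ machines of its group. That bundle has the demands above, restricted to the resources on that machine. Running in full means using all $d$ bundles. Any two levels share a machine, so the conflicts above remain valid. The optimum's schedule remains feasible on each machine.

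With $b$ bundles, a level-$j$ job has rate $(b/d)^\kappa/\ell_j$. By Bernoulli's inequality it is $\kappa$-fragile, with weight $\kappa/b$ on each machine used. If $b<d$, its rate is at most

$$e^{-\kappa/d}/\ell_j\le e^{-4\epsilon}/\ell_j\le(1-2\epsilon)/\ell_j.$$

Suppose that the job runs in full for $x$ slots and finishes within $\ell_j$ slots at speed $1+\epsilon$. Then

$$\ell_j-2\epsilon(\ell_j-x)\ \ge\ \frac{\ell_j}{1+\epsilon}\ \ge\ (1-\epsilon)\ell_j,$$

so $x\ge\ell_j/2$. The Claim applies with $\phi=1/2$ and $\bar\sigma=1$. It gives a ratio of at least $g(d+1)/20\ge\lfloor R/4\rfloor\kappa/(80\epsilon)$. ∎
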